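\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf How many distributions share a boundary regression of record values with the exponential?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yanev's characterizations of the exponential distribution by regression of a function $g$ of record values use only the case in which the lower covariate is at the origin. We study this boundary regression when its derivative does not vanish on $(0,\infty)$. If the upper covariate is $m\le 2$ spacings away, it characterizes the exponential distribution. For every $m\ge3$ we construct a function $g$ for which it does not. For $m\ge2$ and continuously differentiable $g$, the largest possible number of parameters in a regular family of solutions is exactly $m-1$, with one exception: it is $m/2$ when $m$ is even and a single record value is regressed.
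\end{abstract}

\noindent {\it MSC Classification:} 62G30; 62E10.

\medskip\noindent {\it Keywords:} characterizations, exponential distribution, record values, non-uniqueness, Floquet multipliers.

\section{Discussion of results}

Throughout, $F$ is an absolutely continuous c.d.f., strictly increasing on $[0,\infty)$, with $F(0)=0$. We write $H=-\ln(1-F)$ and $h=H'$, so that $F$ is exponential when $H(x)=cx$. Let $R_1<R_2<\ldots$ be the upper record values of an i.i.d.\ sequence from $F$. For a function $g$, always assumed continuous on $[0,\infty)$, and an integer $m\ge1$, consider the regressions
\begin{gather}
E\left[\frac{g(R_2)+\ldots+g(R_n)}{n-1}\,\Big|\,R_1=u,\ R_{n+m}=v\right],\qquad n\ge2,\label{mean}\\
E\left[g(R_n)\mid R_{n-k}=u,\ R_{n+m}=v\right],\qquad 1\le k\le n-1.\label{single}
\end{gather}
We use the versions that are continuous in $0\le u<v$.

Bairamov et al.\ (2005) characterize the exponential distribution by (\ref{single}) with $k=m=1$, and Akhundov and Nevzorov (2007) do so by (\ref{mean}) with $m=1$ and $g(x)=x$. Yanev (2010) treats (\ref{mean}) for general $g$. For $m=1$ he needs only that $g(v)$ differ from the average of $g$ over $[0,v]$. For $m=2$ he assumes $g'(0+)\ne0$ and some regularity, and he leaves $m\ge3$ open. Yanev (2012) treats (\ref{single}) for $k,m\ge2$ under smoothness conditions on $F$ and $g$.

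The sufficiency proofs in the last two papers let $u\to0$ and make no further use of $u$. We determine how far this approach can go. Fix one of the regressions (\ref{mean}), (\ref{single}), and let $\varphi_F(v)$ be its value at $u=0$. All exponential distributions give the same function, which we call $\varphi$. Our subject is the equation
\begin{equation}\label{eq}
\varphi_F(v)=\varphi(v),\qquad v>0.
\end{equation}
Its left-hand side is also an ordinary regression on one record value. For (\ref{single}), for instance, it equals $E[g(R_k)\mid R_{k+m}=v]$. Regressions on one non-adjacent record are studied by Dembi\'nska and Weso\l owski (2000) in the linear case, and by Bieniek and Maci\c{a}g (2018) for increasing $g$ and an earlier record as covariate. Here $g$ need not be monotone. We consider instead the conditions
\begin{itemize}
\item[(A)] $\varphi'(v)\ne0$ for all $v>0$;
\item[(B)] $g(v)\ne k v^{-k}\int_0^v g(t)t^{k-1}dt$ for all $v>0$, where $k=1$ for (\ref{mean}).
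\end{itemize}
They coincide for $m=1$, and (B) implies (A) for every $m$. For (\ref{mean}), condition (B) is the hypothesis of Theorem 1 in Yanev (2010). Condition (A), extended to the endpoint $v=0$, is one of the hypotheses in Yanev (2012).

We begin with the cases of uniqueness. They require no smoothness of $F$.

\medskip\noindent{\bf Theorem 1}\ {\it Assume (A), and suppose that either

(i) $m\le2$, or

(ii) $g$ has a finite non-zero right derivative at $0$.

\noindent Then (\ref{eq}) holds if and only if $F$ is exponential.}

\medskip
Our first main result shows that the restriction $m\le2$ cannot be removed, even under the stronger condition (B).

\medskip\noindent{\bf Theorem 2}\ {\it Let $m\ge3$ and $p>0$. For each of the regressions (\ref{mean}), (\ref{single}) there is a function $g$ with the following properties.

(i) It satisfies (A) and (B), belongs to $C^\infty(0,\infty)$, and on $(0,1]$ equals $v^p$ times a periodic function of $\ln v$.

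(ii) For every $\varepsilon>0$, equation (\ref{eq}) has a non-exponential solution with $h\in C^\infty(0,\infty)$, $h(0+)=1$, $\sup|h-1|<\varepsilon$, and $h$ nowhere constant in $(0,1)$.}

\medskip
For $p=1$ the function $g$ is Lipschitz near the origin. For large $p$ it has any prescribed number of continuous derivatives on $[0,\infty)$, and $g'(0)=0$. Thus in Theorem 1(ii) one can drop neither the existence of the derivative nor its non-vanishing. The examples concern $u=0$ only, so they do not conflict with characterizations that assume an identity for all $u<v$.

\medskip\noindent{\bf Corollary 1}\ {\it Equation (\ref{eq}) characterizes the exponential distribution for every $g$ satisfying (B) if and only if $m\le2$.}

\medskip
Next we measure the size of the failure. Call a family $\{F_\theta\}$, indexed by a neighborhood of $0$ in a Euclidean space, {\it regular} if the map $\theta\mapsto F_\theta'\in L^1$ is differentiable at $0$ with linearly independent partial derivatives. Every family that is differentiable in quadratic mean with non-singular Fisher information is regular. We speak of the {\it symplectic case} when $m$ is even and a single record value is regressed, that is, in (\ref{single}), or in (\ref{mean}) with $n=2$. Put
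\[
d^*=\begin{cases} m/2 & \text{in the symplectic case},\\ m-1&\text{otherwise}.\end{cases}
\]

\medskip\noindent{\bf Theorem 3}\ {\it Let $m\ge2$.

(i) If $g\in C^1(0,\infty)$ satisfies (A), then a regular family of solutions of (\ref{eq}) has at most $d^*$ parameters.

(ii) There is a function $g\in C^\infty(0,\infty)$ satisfying (A) for which (\ref{eq}) has a regular family of solutions with exactly $d^*$ parameters.}

\medskip
The count includes the parameter $c$, which corresponds to replacing $H$ by $cH$. For a single record value and $m=2,3,\ldots,8$, the values of $d^*$ are $1,2,2,4,3,6,4$. So moving the covariate further away can reduce the worst possible ambiguity.

The examples come from parametric resonance in a linear differential equation with periodic coefficients. The proof of Theorem 3(ii) uses two ideas from control theory. One is the dichotomy between special linear and symplectic feedback groups, due to Brockett (1983). The other is the action of open semigroups on flags, as developed by San Martin and Tonelli (1995).

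\section{Proofs}

Put
\[
(\gamma_1,\ldots,\gamma_m)=\begin{cases}(1,n,n+1,\ldots,n+m-2)&\text{for (\ref{mean})},\\ (k,k+1,\ldots,k+m-1)&\text{for (\ref{single})},\end{cases}
\]
and let $\bar\gamma$ be the mean of these numbers. Write $D=d/ds$ and
\[
L(\lambda)=\prod_{i=1}^m(\lambda+\gamma_i),\qquad \frac1{L(\lambda)}=\sum_{i=1}^m\frac{\alpha_i}{\lambda+\gamma_i},\qquad P(\lambda)=\frac{L(\lambda)}{\lambda+\gamma_1}.
\]
Let $K$ be the convolution of the functions $e^{-\gamma_is}1_{\{s>0\}}$, $1\le i\le m$, and for $m\ge2$ let $J$ be the convolution of those with $i\ge2$. Both are positive on $(0,\infty)$, and $L(D)K=P(D)J=\delta_0$. The {\it jet} of a function $y$ is $(y,y',\ldots,y^{(m-1)})$. Comparing moduli factor by factor gives
\begin{equation}\label{roots}
\text{$1$ is a simple root of $L(\lambda)=L(1)$, and all other roots have ${\rm Re}\,\lambda<1$.}
\end{equation}

\medskip\noindent{\bf Lemma 1}\ {\it The function $x(s)=\varphi_F(H^{-1}(e^s))$ is the only solution of
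\begin{equation}\label{ode}
L(D)x=L(0)\,g(H^{-1}(e^s))
\end{equation}
that is bounded as $s\to-\infty$. It is the convolution of the right-hand side with $K$.}

\medskip\noindent{\bf Proof.}\ The $H(R_j)$ are the points of a unit Poisson process. Hence $\varphi_F(v)=Eg(H^{-1}(BH(v)))$, where $B$ is ${\rm Beta}(k,m)$ for (\ref{single}). For (\ref{mean}), $B$ is the uniform mixture of ${\rm Beta}(j,N-j)$, $1\le j\le n-1$, with $N=n+m-1$. In both cases $EB^\lambda=L(0)/L(\lambda)$. For the mixture this follows from
\[
\frac{\Gamma(N)}{(n-1)\Gamma(N+\lambda)}\sum_{j=1}^{n-1}\frac{\Gamma(j+\lambda)}{\Gamma(j)}
=\frac{\Gamma(N)\Gamma(n+\lambda)}{(1+\lambda)\Gamma(N+\lambda)\Gamma(n)}.
\]
So $-\ln B$ has density $L(0)K$, which gives the convolution formula and (\ref{ode}). No non-zero combination of the $e^{-\gamma_is}$ is bounded at $-\infty$. \hfill$\Box$

\medskip
Let $\varphi_1(v)$ be the average appearing in (B). The derivative of $\varphi_1(e^s)$ is $\gamma_1(g-\varphi_1)(e^s)$, and for $m\ge2$ the function $\varphi(e^s)$ is the convolution of $\varphi_1(e^s)$ with $P(0)J$. This shows that (B) implies (A).

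We also need (\ref{ode}) as a system. Let $A=-{\rm diag}(\gamma_i)$, $\one=(1,\ldots,1)^T$ and
\[
Z_i(s)=L(0)\int_0^\infty e^{-\gamma_it}g(H^{-1}(e^{s-t}))\,dt.
\]
The number $\alpha\cdot A^j\one$ is $0$ for $j\le m-2$ and $1$ for $j=m-1$. Therefore $x^{(j)}=\alpha\cdot A^jZ$ for $j\le m-1$, and the jet of $x$ is a fixed invertible linear image of $Z$. If (A) and (\ref{eq}) hold, put $f=L(0)\,g\circ\varphi^{-1}$. Then $x(s)=\varphi(H^{-1}(e^s))$ is strictly monotone and
\begin{equation}\label{auto}
L(D)x=f(x),\qquad Z'=AZ+f(\alpha\cdot Z)\one .
\end{equation}

The next lemma reduces our constructions to a linear problem. Let $m\ge2$, and let $a$ be a positive function with
\begin{equation}\label{per}
a(s+\ell)=e^{p\ell}a(s),\qquad \ell>0,\ p>0.
\end{equation}
Consider the following equation for $\rho$:
\begin{equation}\label{lin}
L(D)(a\rho)-\rho\,L(D)a=\sum_{j=1}^m\frac{L^{(j)}(D)a}{j!}\,\rho^{(j)}=0 .
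\end{equation}
Divided by $a$, it is an equation of order $m-1$ for $\rho'$ with $\ell$-periodic coefficients. We call the eigenvalues of its period map, counted with multiplicity, the {\it multipliers} of $a$.

\medskip\noindent{\bf Lemma 2}\ {\it Suppose that $a>0$ is smooth, satisfies (\ref{per}), and has at least $d\ge1$ multipliers of modulus greater than $1$. Then there is a function $g\in C^\infty(0,\infty)$ satisfying (A), equal on $(0,1]$ to $v^p$ times a periodic function of $\ln v$, for which (\ref{eq}) has a regular family of solutions with $d+1$ parameters. If $P(D)a>0$, then $g$ can be chosen to satisfy (B). If $a$ is real analytic, the family contains solutions as in Theorem 2(ii).}

\medskip\noindent{\bf Proof.}\ Change $a$ on $(0,\infty)$, keeping it smooth and positive, so that $a(s)=e^s$ for large $s$. The inequality $P(D)a>0$ can be preserved as follows. Take a smooth $\psi>0$ equal to $P(D)a$ for $s\le0$ and to $P(1)e^s$ for $s\ge1$. Then $J*\psi$ is positive, equals $a$ for $s\le0$, and equals $e^s+\sum_{i\ge2}C_ie^{-\gamma_is}$ for $s\ge1$. Cut off the last sum smoothly, far enough to the right.

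Define
\[
x_0(s)=\int_{-\infty}^sa(t)\,dt,\qquad L(0)\,g(e^s)=L(D)x_0(s),\qquad g(0)=0 .
\]
Then $g$ has the stated form on $(0,1]$. By Lemma 1, $\varphi(e^s)=x_0(s)$, so (A) holds. Likewise $L(0)\varphi_1(e^s)=\gamma_1P(D)x_0$. Hence $L(0)(g-\varphi_1)(e^s)=P(D)a$, which gives the assertion about (B).

Now consider the equation
\begin{equation}\label{req}
L(rD)x_0=L(D)x_0
\end{equation}
for a positive function $r(s)$. (The reciprocal of $r$ will be Yanev's variable $vh(v)/H(v)$.) The undifferentiated $x_0$ cancels, and the highest derivative of $r$ occurs in the term $ar^{m-1}r^{(m-1)}$. After division by $ar^{m-1}$, (\ref{req}) is a smooth equation of order $m-1$ that depends on $s$ only through the ratios $a^{(j)}/a$. It is thus periodic for $s\le0$ and autonomous for large $s$. It has the solution $r\equiv1$. Since $\rho'D$ is the commutator $[D,\rho D]$, its linearization at $r\equiv 1$ in the direction $\rho'$ is $[L(D),\rho D]x_0=0$, which is (\ref{lin}).

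We apply the strong unstable manifold theorem (Hirsch et al.\ (1977)) to the period map of (\ref{req}) on $[-\ell,0]$. It gives a smooth local manifold through the fixed point, tangent to the spectral subspace of the multipliers outside the unit circle, on which the inverse map is a contraction. Parametrize a $d$-dimensional piece of it by $\eta\in\R^d$, and let $r_\eta$ be the solution with these data at $s=0$, where $r_0\equiv1$. For large $s$ the linearized equation has exponents $\lambda-1$, where $L(\lambda)=L(1)$ and $\lambda\ne1$. Their real parts are negative by (\ref{roots}). So in both time directions the solutions are governed by iterates of a smooth contraction. Hence, for small $\eta$, $r_\eta$ exists and is positive on $\R$. Moreover, $r_\eta-1$ and its first two $\eta$-derivatives are $O(e^{-\kappa|s|})$ uniformly in $\eta$, for some $\kappa>0$.

For $\theta=(\theta_0,\eta)$ put
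\[
\sigma(s)=\theta_0+s+\int_{-\infty}^s\Big(\frac1{r_\eta(t)}-1\Big)dt,\qquad H_\theta(e^s)=e^{\sigma(s)}.
\]
Since $d/d\sigma=r_\eta D$, equation (\ref{req}) says that $x_0\circ\sigma^{-1}$ solves (\ref{ode}) for $H_\theta$. This function is bounded at $-\infty$. Lemma 1 therefore gives $\varphi_{F_\theta}(e^s)=x_0(s)$, which is (\ref{eq}).

We have $h_\theta(e^s)=e^{\sigma(s)-s}/r_\eta(s)$. Thus $h_0\equiv1$, $h_\theta(0+)=e^{\theta_0}$, and the first two $\theta$-derivatives of $h_\theta$ are uniformly bounded. Those of the density are then $O((1+v)^2e^{-v/2})$ for small $\theta$, so the density is differentiable in $L^1$. A directional derivative $\dot\theta_0-\int_{-\infty}^s\dot r$ of $\sigma$ vanishes identically only if $\dot\theta_0=0$ and $\dot\eta=0$. So the family is regular.

Finally, if the original $a$ is analytic, then $h_\theta$ is analytic on $(0,1)$. If it is constant on a subinterval, then $r_\eta\equiv1$ for $s\le0$, and so $\eta=0$. Taking $\theta_0=0$ and small $\eta\ne0$ gives the last assertion. \hfill$\Box$

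\subsection{Proof of Theorem 1}

Only sufficiency needs proof. We may assume $g(0)=0$ and $\varphi'>0$. Both $x(s)=\varphi(H^{-1}(e^s))$ and $x_0(s)=\varphi(e^s)$ are increasing solutions of (\ref{auto}) whose jets tend to $0$ at $-\infty$, and $x_0'>0$. It suffices to show that $x$ is a translate of $x_0$.

\underline{Case (i)}. Let $q=x'\circ x^{-1}\ge0$ and $q_0=x_0'\circ x_0^{-1}>0$. For $m=1$, (\ref{auto}) gives $q=q_0$ at once. For $m=2$, multiplying (\ref{auto}) by $x'$ and integrating gives
\[
\tfrac12q(y)^2+(\gamma_1+\gamma_2)\int_0^yq(t)\,dt=\int_0^y\big(f(t)-L(0)t\big)dt,
\]
and the same holds for $q_0$. So $\Delta=q^2-q_0^2$ satisfies $\Delta'=-2(\gamma_1+\gamma_2)(q-q_0)$. Then $(\Delta^2)'\le0$ and $\Delta(0+)=0$, and again $q=q_0$. Hence $x^{-1}$ and $x_0^{-1}$ have the same derivative.

\underline{Case (ii)}. Let $m\ge3$. Since $\varphi(v)\sim g'(0)vL(0)/L(1)$, we have $f(y)/y\to L(1)$ as $y\to0$. As $x$ increases, the definition of $Z$ gives $Z(s)=O(x(s))$ at $-\infty$. So every sequence $s_j\to-\infty$ has a subsequence along which $x(s_j+\cdot)/x(s_j)$ converges, with its jet, to a non-negative non-decreasing solution of $L(D)y=L(1)y$ with $y(0)=1$.

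We claim that $y=e^s$. The real roots in (\ref{roots}) other than $1$ are negative, and cannot occur in $y$ because $y$ is bounded at $-\infty$. If non-real roots occurred, they would dominate $e^s$ at $-\infty$. The leading part of $y$ would then be a positive factor times a non-zero trigonometric sum with mean zero, contradicting $y\ge0$.

It follows that $\zeta=(x'/x,\ldots,x^{(m-1)}/x)\to(1,\ldots,1)$ as $s\to-\infty$. With $t=\ln x$ as independent variable, (\ref{auto}) takes the form $d\zeta/dt=\Psi(\zeta,e^{-t}f(e^t))$, where $\Psi$ is smooth near the limit point. The Jacobian $\partial\Psi/\partial\zeta$ at that point has eigenvalues $\lambda-1$, with $\lambda\ne1$ as in (\ref{roots}). Choose an inner product in which its symmetric part is negative definite. For $t$ near $-\infty$, the distance between the solutions $\zeta$ belonging to $x$ and $x_0$ is then non-increasing in $t$. It tends to $0$ at $-\infty$, so it vanishes there.

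Thus, after a translation, $x=x_0$ on a left half-line. Wherever $x'>0$ we may use $x$ as independent variable in (\ref{auto}), and the resulting system is continuous in $x$ and locally Lipschitz in $(x',\ldots,x^{(m-1)})$. Since $x_0'>0$, the equality $x=x_0$ extends to all of $\R$. \hfill$\Box$

\subsection{Proof of Theorem 2}

By Lemma 2, it is enough to find an analytic $a>0$ satisfying (\ref{per}), with $P(D)a>0$ and with a multiplier outside the unit circle. Put
\[
a_0(s)=\sum_{j\in\mathbb Z}e^{pj\ell}J(s-j\ell),\qquad\text{so that}\qquad P(D)a_0=\sum_{j\in\mathbb Z}e^{pj\ell}\delta_{j\ell}.
\]
Since $m\ge3$, the function $a_0$ is positive, piecewise smooth and of class $C^{m-3}$. Let $a_\varepsilon$ be its convolution with the centered normal density of variance $\varepsilon$. Then $a_\varepsilon$ has all the required properties except possibly the last. We first find the limit of the period maps as $\varepsilon\to0$, and then exhibit a large eigenvalue of the limit.

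In (\ref{lin}), the derivative $a^{(m-1)}$ occurs only in the term $ma^{(m-1)}\rho'$. Take as unknowns
\[
\rho,\ \rho',\ \ldots,\ \rho^{(m-2)},\quad a\rho^{(m-1)}+ma^{(m-2)}\rho' .
\]
Because $m\ge3$, (\ref{lin}) becomes a first order linear system whose coefficients are polynomials in $1/a,a,\ldots,a^{(m-2)}$. For $a=a_\varepsilon$ they converge boundedly and almost everywhere on $[-\ell/2,\ell/2]$. By Gronwall's inequality, the solutions $\rho$ with a given jet at $-\ell/2$ converge in $C^1$, and their jets at $\ell/2$ converge. With $\psi=P(D)a$, equation (\ref{lin}) reads $L(D)(a\rho)=(D+\gamma_1)(\rho\psi)-\rho'\psi$. So the limit is a $C^1$ solution of
\begin{equation}\label{kick}
L(D)(a_0\rho)=\rho(0)(D+\gamma_1)\delta_0-\rho'(0)\delta_0\qquad\text{on }(-\ell/2,\ell/2).
\end{equation}
Such a solution is determined by its jet at $-\ell/2$. Hence the period maps converge to that of (\ref{kick}).

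For $\mu\le-1$ and constants $\rho_0,\rho_1$, consider
\[
y(s)=\sum_{j\in\mathbb Z}(\mu e^{p\ell})^j\big[\rho_0J(s-j\ell)-\rho_1K(s-j\ell)\big],\qquad \rho=y/a_0 .
\]
Then $\rho(s+\ell)=\mu\rho(s)$. Suppose that $\rho(0-)=\rho_0$ and $\rho'(0-)=\rho_1$. The function $y-\rho_0a_0$ is $C^1$ near $0$ and vanishes at $0$. Hence $\rho$ is $C^1$, and it solves (\ref{kick}). With the notation $\Sigma_\mu\phi=\sum_{j\ge1}(\mu e^{p\ell})^{-j}\phi(j\ell)$, the two conditions are
\begin{align*}
\rho_0(\Sigma_1J-\Sigma_\mu J)+\rho_1\Sigma_\mu K&=0,\\
\rho_0(\Sigma_1J'-\Sigma_\mu J')+\rho_1(\Sigma_\mu K'+\Sigma_1J)&=0 .
\end{align*}
Let $\Delta(\mu)$ be the determinant of this system. As $\mu\to-\infty$, it tends to $(\Sigma_1J)^2>0$. On the other hand, as $\ell\to\infty$, each sum is asymptotic to its first term, and
\[
K'(\ell)\sim-\gamma_1K(\ell),\qquad J'(\ell)\sim-\gamma_2J(\ell),\qquad J(\ell)=o(K(\ell)).
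\]
Therefore
\[
\Delta(-1)\sim2(\gamma_1-\gamma_2)e^{-2p\ell}J(\ell)K(\ell)<0 .
\]
Fix a large $\ell$. Then $\Delta(\mu)=0$ for some $\mu<-1$, and $\mu$ is an eigenvalue of the period map of (\ref{kick}). For small $\varepsilon$, the period map of (\ref{lin}), acting on $\rho$, has an eigenvalue outside the unit circle as well. Passing from $\rho$ to $\rho'$ removes only the eigenvalue $1$ belonging to the constants. So $a_\varepsilon$ has the required multiplier. \hfill$\Box$

\subsection{Proof of Theorem 3(i)}

Both parts of the theorem concern the linear system
\begin{equation}\label{sys}
Y'=(A+q(s)E)Y,\qquad E=\one\alpha^T,
\end{equation}
which is equivalent to $L(D)y=qy$ for $y=\alpha\cdot Y$. Since ${\rm tr}\,E=0$, the determinant of $m$ solutions is a constant times $e^{-m\bar\gamma s}$.

In the symplectic case, $\gamma_i+\gamma_{m+1-i}=2\bar\gamma$ and $\alpha_{m+1-i}=-\alpha_i$. Hence
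\[
\omega(Y,\tilde Y)=\sum_{i=1}^m\alpha_iY_i\tilde Y_{m+1-i}
\]
is a symplectic form with $\omega(Y,\one)=\alpha\cdot Y$. Both $A+\bar\gamma I$ and $E$ lie in the Lie algebra of $Sp(\omega)$. So for two solutions of (\ref{sys}), $\omega(Y,\tilde Y)$ is a constant times $e^{-2\bar\gamma s}$.

Let $\{F_\theta\}$ be a regular family of solutions of (\ref{eq}). A dot will denote the derivative at $\theta=0$ in a fixed direction, and we omit the index $\theta=0$. On every interval $[0,v]$, $h_\theta$ is differentiable in $L^1$ and $H_\theta$ is differentiable in the uniform norm. Put $\epsilon(v)=\int_0^v|\dot h|$. Then $\epsilon(0+)=0$ and $|\dot H|\le\epsilon(v)$ on $[0,v]$. The vector $z_\theta(v)=Z_\theta(\ln H_\theta(v))$ has components
\[
L(0)H_\theta(v)^{-\gamma_i}\int_0^vg(t)H_\theta(t)^{\gamma_i-1}h_\theta(t)\,dt .
\]
The $\gamma_i$ are positive integers, so $z_\theta(v)$ is differentiable at $\theta=0$, and $\dot z(v)=O(\epsilon(v)/H(v))$ as $v\to0$.

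The function $f$ is $C^1$, and $Z_\theta(s)$ is the image of $z_\theta(v)$ under the flow of (\ref{auto}) for time $s-\ln H_\theta(v)$. Hence $Y=\dot Z$ exists and solves (\ref{sys}) with $q=f'(x)$. At $s=\ln H(v)$,
\[
Y(s)=\dot z(v)-Z'(s)\dot H(v)/H(v).
\]
Since $Z'$ is bounded at $-\infty$, we get $Y(s)=o(e^{-s})$ as $s\to-\infty$.

Next, $\alpha\cdot z_\theta(v)=\varphi(v)$ does not depend on $\theta$, so $\alpha\cdot Y=-x'\dot H/H$. As $x'\ne0$ on a dense set, $Y\equiv0$ forces $\dot H\equiv0$. By regularity, the solutions $Y$ obtained in this way form a space whose dimension is the number of parameters.

The determinant of any $m$ of them is $o(e^{-ms})$ at $-\infty$. Since $\bar\gamma\ge1$, it is zero, and the dimension is at most $m-1$. In the symplectic case, $\omega(Y,\tilde Y)=o(e^{-2s})$ is zero for the same reason. The space is then isotropic, and its dimension is at most $m/2$. \hfill$\Box$

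\subsection{Proof of Theorem 3(ii)}

For $d^*=1$, take $g(v)=v$ and the exponential family. For $d^*=2$, use Lemma 2 and the function $a_\varepsilon$ of Section 2.2. So let $d=d^*-1\ge2$. Then $m\ge4$, and $m\ge6$ in the symplectic case. By Lemma 2, we must find $a$ with $d$ multipliers outside the unit circle.

The following lemma belongs to the theory of San Martin and Tonelli (1995). We include a proof of the form that we need.

\medskip\noindent{\bf Lemma 3}\ {\it Let $G$ be $SL_{d+1}(\R)$ or $Sp_{2d}(\R)$, and let $U\subset G$ be an open semigroup. Order eigenvalues so that $|\mu_1|\ge|\mu_2|\ge\ldots$. If for each $1\le i\le d$ some element of $U$ has $|\mu_i|=|\mu_{i+1}|$, then $U=G$.}

\medskip\noindent{\bf Proof.}\ Let $T=T_eT_hT_u$ be the Jordan decomposition of $T\in U$ into commuting elliptic, hyperbolic and unipotent factors. Apply the Jacobson--Morozov theorem in the reductive centralizer of $T_e$ and $T_h$. Since unipotent elements of $SL_2(\R)$ are limits of elliptic ones, $T_u$ is a limit of elliptic elements of this centralizer. Elements of finite order are dense in a compact abelian Lie group. So $U$ contains $eT_h$ for some $e$ of finite order commuting with $T_h$. Hence
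\begin{equation}\label{jordan}
\text{a positive power of $T_h$ lies in $U$.}
\end{equation}

Call $T$ {\it simple} if its eigenvalues are positive and distinct, and list its eigenlines $e_1,e_2,\ldots$ in order of decreasing eigenvalue. The Weyl group $W$ permutes the indices. It is generated by $s_1,\ldots,s_d$, where $s_i$ exchanges $i$ and $i+1$ (and, for $Sp$, their mirror images). For $w\in W$, let $\Phi_w(T)$ be the flag built from $e_{w(1)},e_{w(2)},\ldots$. By (\ref{jordan}), the hypothesis, and a small diagonal perturbation, for each $i$ there are simple $T,T'\in U$ with
\begin{equation}\label{swap}
\Phi_w(T')=\Phi_{s_iw}(T)\qquad\text{for all }w\in W.
\end{equation}

We claim that $\Phi_w(T')\in U\Phi_w(T)$ for any simple $T,T'\in U$. Choose $Q\in U$ such that $Q\Phi_{\rm id}(T)$ is transversal to the reversed eigenflag of $T'$. Let $\Phi$ be the flag built, in the order $w$, from the lines
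\[
Q\langle e_1,\ldots,e_i\rangle\cap\langle e'_i,e'_{i+1},\ldots\rangle .
\]
As $N\to\infty$, we have $T^{-N}Q^{-1}\Phi\to\Phi_w(T)$ and $T'^N\Phi\to\Phi_w(T')$. The sets $U\Phi_w(T)$ and $U^{-1}\Phi_w(T')$ are open neighborhoods of these limits in the flag manifold of $G$. So $\Phi\in U\Phi_w(T)$ and $\Phi_w(T')\in U\Phi$, proving the claim.

Fix a simple $T\in U$. By the claim and (\ref{swap}), for every $w$ there are $Q_w,Q_w'\in U$ carrying $\Phi_{\rm id}(T)$ to $\Phi_w(T)$ and back. The elements of $U$ fixing $\Phi_{\rm id}(T)$ are triangular in an eigenbasis of $T$. The logarithms of the moduli of their diagonal entries form an open additive semigroup in the $d$-dimensional diagonal subalgebra. Through $Q'_wT^NQ_w$, this semigroup contains the vectors $Nw(\ln T)+O(1)$.

The $W$-orbit of $\ln T$ spans the subalgebra and has mean zero. For large $N$, the origin is therefore interior to the convex hull of these vectors. After replacing them by nearby rational vectors, we can write $0$ as a non-trivial combination of them with non-negative integer coefficients. So some element of $U$ has all eigenvalues of modulus $1$, and (\ref{jordan}) gives $I\in U$. Since $G$ is connected, $U=G$. \hfill$\Box$

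\medskip
Call a positive function $a$ on an interval $[0,\ell]$ a {\it loop} if it is $C^{m-1}$ and piecewise smooth, and its jets at $0$ and $\ell$ are $(1,\ldots,1)$ and $a(\ell)(1,\ldots,1)$. Loops can be concatenated after multiplication by constants. Any two jets with positive first entries can be joined by a positive smooth function.

Let $\xi\in\R^m$ be the state of (\ref{sys}) with jet $(1,\ldots,1)$. For a loop $a$, the transition matrix $M$ of (\ref{sys}) with $q=L(D)a/a$ satisfies $M\xi=a(\ell)\xi$. In the symplectic case put $V=\xi^\perp/\R\xi$ and $G=Sp(V)$, where $\perp$ refers to $\omega$. Otherwise put $V=\R^m/\R\xi$ and $G=SL(V)$. These are the groups of Lemma 3.

The solutions of (\ref{lin}) are the ratios $y/a$ with $L(D)y=qy$. So the eigenvalues of the map induced by $M/a(\ell)$ on $V$ are multipliers of $a$. By the formulas at the start of Section 2.3, this map equals
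\begin{equation}\label{cost}
e^{-\chi(a)}T(a),\qquad T(a)\in G,\qquad \chi(a)=\kappa\,\big(\bar\gamma\ell+\ln a(\ell)\big),
\end{equation}
where $\kappa=1$ in the symplectic case and $\kappa=m/(m-1)$ otherwise. The elements $T(a)$ form a semigroup $S$. Its interior $U$ satisfies $SU\cup US\subset U$. We show that $U=G$, and then find a loop for which $T(a)$ outweighs the factor $e^{-\chi(a)}$.

\medskip
\underline{Step 1: $U$ is not empty}. Let $\tilde G$ be the connected Lie group whose Lie algebra is generated by $A+\bar\gamma I$ and $E$. It contains the transvections $I+te^{sA}Ee^{-sA}$ for all $s,t\in\R$. They act irreducibly. Indeed, an invariant subspace containing $Y\ne0$ contains $e^{sA}\one$ whenever $\alpha\cdot e^{-sA}Y\ne0$, and these vectors span $\R^m$. By McLaughlin (1967), an irreducible subgroup of $SL_m(\R)$ generated by full one-parameter groups of transvections is $SL_m(\R)$ or a symplectic group.

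Suppose that our transvections preserve a symplectic form $\omega'$. Then $\alpha\cdot e^{-sA}Y=\beta(s)\,\omega'(Y,e^{sA}\one)$ for a continuous non-vanishing $\beta$. For $\phi(t)=\sum\alpha_ie^{-\gamma_it}$, antisymmetry gives $\beta(s+t)\phi(t)=-\beta(s)\phi(-t)$. Hence $\beta(s+t)/\beta(s)=e^{\nu t}$ for some $\nu$, and $e^{\nu t}\phi(t)=-\phi(-t)$. Thus the $\gamma_i$ are symmetric about their mean. Also $m$ is even, because $\phi$ has a zero of order $m-1$ at the origin. This is the symplectic case. Consequently $\tilde G=Sp(\omega)$ in that case, and $\tilde G=SL_m(\R)$ otherwise.

The accessibility theorem (Krener (1974)) says that a bracket-generating family of vector fields reaches a set with non-empty interior in arbitrarily short time. So the transition matrices of $Y'=(A+\bar\gamma I+qE)Y$ over short intervals, with piecewise constant $q\in\{0,1\}$, cover an open subset of $\tilde G$. On such intervals the solution starting from $\xi$ has $y>0$. The open set contains $M_0Q$ for a fixed $M_0$ and all $Q$ near $I$ in the stabilizer of $\xi$. The corresponding functions $y$ end with proportional jets, so a single arc, suitably scaled, closes all of them into loops. The stabilizer of $\xi$ maps onto $G$. Hence these loops realize an open set $O\subset G$. Note that $\ell$ and $|\ln a(\ell)|$ are bounded for them.

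\medskip
\underline{Step 2: exponential arcs}. Given $b\in\R$, pass from the jet $(1,\ldots,1)$ to that of $e^{bs}$ along a fixed arc, follow the exponential for time $t$, and return along a fixed arc. This loop $a_{b,t}$ satisfies
\[
T(a_{b,t})=T_be^{tX_b},\qquad \ell=t+O(1),\qquad \ln a_{b,t}(\ell)=bt+O(1),
\]
with $T_b\in G$ and $X_b$ in the Lie algebra of $G$. Up to a common real shift, the eigenvalues of $X_b$ are the roots of $L(\lambda)=L(b)$ with $b$ removed. In the symplectic case the mirror root $-2\bar\gamma-b$ is removed too.

We claim that for each $1\le i\le d$ one can choose $b$ so that $X_b$ has a simple pair of non-real conjugate eigenvalues, with $i-1$ eigenvalues strictly to its right and all the others strictly to its left.

Let $\lambda_j$ be the critical point of $L$ in $(-\gamma_{j+1},-\gamma_j)$, so that $L(\lambda_j)$ has sign $(-1)^j$. Take $j=i+1$. On the line ${\rm Re}\,\lambda=\lambda_j$, the modulus $|L|$ has a strict minimum at $\lambda_j$. As $q$ moves from $0$ to $L(\lambda_j)$, no root of $L=q$ crosses this line, and two real roots merge at $\lambda_j$. For $q$ slightly beyond $L(\lambda_j)$ they become a non-real pair, with $j-1$ roots strictly to its right and the others strictly to its left.

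It suffices to write this $q$ as $L(b)$ with $b>\lambda_1$. Then $b$ is one of the roots on the right, and in the symplectic case its mirror root lies below $\lambda_{m-1}$, hence on the left. For even $j$ such a $b$ exists because $q>0$. For odd $j\ge3$ we need $|L(\lambda_j)|<|L(\lambda_1)|$. Put $\delta=\gamma_2-\gamma_1\ge1$ and $\lambda_j=-\gamma_j-t$, where $0<t<1$. If $j\le m-2$, then
\[
\left|\frac{L(\lambda_j)}{L(-\gamma_2+1-t)}\right|
=\frac{(\delta+j-2+t)\,t}{(\delta-1+t)(j-1+t)}\prod_{l=1}^{j-1}\frac{l+t}{m-j+l-t}<1 .
\]
If $j=m-1$, then $m$ is even. We are not in the symplectic case, since there $j\le m/2$. So $\delta>1$, and
\[
\left|\frac{L(\lambda_j)}{L(-\gamma_2+t)}\right|=\frac{(\delta+m-3+t)(1-t)}{(\delta-t)(m-2+t)}<1 .
\]
Both comparison points lie in $(-\gamma_2,-\gamma_1)$, where $|L|\le|L(\lambda_1)|$. The claim follows.

\medskip
\underline{Step 3: $U=G$}. Suppose that for some $i\le d$ every $T\in U$ has $|\mu_i|>|\mu_{i+1}|$. Then the exterior power $\wedge^iT$ has a single eigenvalue of largest modulus. It is real and non-zero, so its sign is constant along every path $QT_be^{tX_b}$, $t\ge0$, with $Q\in U$.

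Take $b$ from Step 2. The two leading exponents of $\wedge^ie^{tX_b}$ are simple and conjugate, say with real part $\sigma$ and imaginary parts $\pm\tau$, $\tau>0$. Along $t=N\pi/\tau$, the matrices $e^{-\sigma t}\wedge^ie^{tX_b}$ tend to $\Pi$ for even $N$ and to $-\Pi$ for odd $N$, where $\Pi$ is a projection of rank two. The trace of $C=\wedge^i(QT_b)\,\Pi$ is analytic in $Q\in G$ and equals $2$ at $Q=T_b^{-1}$. Choose $Q\in U$ for which it is not zero, and let $\varrho>0$ be the spectral radius of $C$.

By constancy of sign, one of the numbers $\pm\varrho$ is an eigenvalue of both $C$ and $-C$. So $C$ has both eigenvalues $\pm\varrho$. Since $C$ has rank two, its trace is zero, a contradiction. Lemma 3 now gives $S=U=G$.

\medskip
\underline{Step 4: $d$ expanding multipliers}. Finitely many translates of the set $O$ of Step 1 cover a maximal compact subgroup of $G$. Since $S=G$, all elements of this subgroup are realized by loops with bounded $\ell$ and $|\ln a(\ell)|$. We use them together with the singular value decomposition in $G$. For any loop $a$, we can then realize the diagonal matrix of singular values $\sigma_1\ge\sigma_2\ge\ldots$ of $T(a)$, and each of its $W$-conjugates, while changing $\ell$ and $\ln a(\ell)$ by $O(1)$. In both groups,
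\[
\sigma_1\cdots\sigma_d\ge\sigma_1^{1/d}\ge1 .
\]

As $b\to\infty$, the roots of $L(\lambda)=L(b)$, divided by $b$, tend to the $m$th roots of unity. Recall that $m\ge4$, and $m\ge6$ in the symplectic case. After $1$ is removed (and $-1$ in the symplectic case), the remaining roots of unity do not all have the same real part. As $X_b$ has trace zero, the largest real part $\Lambda$ of its eigenvalues tends to infinity. Fix $b$ with $\Lambda>4d^2(\bar\gamma+1)$. Then $\|T(a_{b,t})\|\ge e^{\Lambda t-O(1)}$ as $t\to\infty$.

Take the diagonal matrices belonging to $a_{b,t}$ and $a_{2-b,t}$. Conjugate each by the $d$ cyclic permutations of the first $d$ indices, and concatenate loops realizing these $2d$ matrices. The resulting loop $a$ has
\[
\ell=2dt+O(1),\qquad \ln a(\ell)=2dt+O(1),\qquad \chi(a)\le4d(\bar\gamma+1)t+O(1).
\]
The matrix $T(a)$ is diagonal, and each of its first $d$ entries is at least $e^{\Lambda t/d-O(1)}$. For large $t$ we have $a(\ell)>1$, and by (\ref{cost}) the loop has $d$ multipliers outside the unit circle.

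Extend $a$ to $\R$ by $a(s+\ell)=a(\ell)a(s)$ and convolve it with a narrow normal density. This preserves positivity and (\ref{per}). The coefficients of (\ref{lin}) involve only $a,\ldots,a^{(m-1)}$, so the multipliers change arbitrarily little. Lemma 2 now yields a regular family with $d+1=d^*$ parameters. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Akhundov, I.S., Nevzorov, V.B. (2007). Conditional distributions of record values and characterizations of distributions. {\it J. Math. Sci.} 145, 4837--4842.
\item Bairamov, I., Ahsanullah, M., Pakes, A.G. (2005). A characterization of continuous distributions via regression on pairs of record values. {\it Aust. N. Z. J. Stat.} 47, 543--547.
\item Bieniek, M., Maci\c{a}g, K. (2018). Uniqueness of characterization of absolutely continuous distributions by regressions of generalized order statistics. {\it AStA Adv. Stat. Anal.} 102, 359--380.
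\item Brockett, R.W. (1983). Linear feedback systems and the groups of Galois and Lie. {\it Linear Algebra Appl.} 50, 45--60.
\item Dembi\'nska, A., Weso\l owski, J. (2000). Linearity of regression for non-adjacent record values. {\it J. Statist. Plann. Inference} 90, 195--205.
\item Hirsch, M.W., Pugh, C.C., Shub, M. (1977). {\it Invariant Manifolds}. Lecture Notes in Mathematics 583, Springer.
\item Krener, A.J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. {\it SIAM J. Control} 12, 43--52.
\item McLaughlin, J. (1967). Some groups generated by transvections. {\it Arch. Math.} 18, 364--368.
\item San Martin, L.A.B., Tonelli, P.A. (1995). Semigroup actions on homogeneous spaces. {\it Semigroup Forum} 50, 59--88.
\item Yanev, G.P. (2010). Characterizations of exponential distribution via conditional expectations of record values. arXiv:1010.3668.
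\item Yanev, G.P. (2012). Characterization of exponential distribution via regression of one record value on two non-adjacent record values. {\it Metrika} 75, 743--760.
\end{list}

\end{document}
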